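# CRITICAL POINTS OF DIFFERENCES OF CONVEX FUNCTIONS UNDER ALMOST ALL LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a difference of two arbitrary finite convex functions on $R^n$, and let $f_v=f-\langle v,\cdot\rangle$. We prove that, for almost every $v$, the function $f_v$ has the local homology of a nondegenerate quadratic form at every point where its gradient exists and vanishes. Thus Morse's genericity theorem holds, in homological form, for all $C^1$ differences of convex functions.

Two quantitative results on compact sets require no differentiability. For almost every $v$, $f_v$ satisfies a Kurdyka–Łojasiewicz inequality with a Hölder, not necessarily concave, desingularizing function. The number of steps in which the d.c. algorithm gains more than $\varepsilon$ is $O(\log(1/\varepsilon))$ on average over $v$ in a bounded set. On the other hand, Hölder error bounds and concave desingularizing functions may fail to exist for a set of $v$ of positive measure.

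**Introduction.** Having proved that approximate subdifferentials are minimal, Ioffe [**11**, §8] observed that even they leave the optimization theory of Lipschitz functions much poorer than the smooth theory. He asked for a better class, containing smooth and convex functions and stable under sums, maxima and minima. The first property he proposed was that $0\in\partial_af(z)$ should make $z$ a local minimum of $f+\varepsilon\|\cdot-z\|$ for every $\varepsilon>0$. This fails in any such class, as $\min\{x,0\}$ shows. We take up the question behind it: how much of the smooth theory of critical points can survive in a class with these stability properties?

Even for smooth functions good behaviour is only generic. If $f$ is $C^2$, then for almost every $v$ all critical points of
$$f_v(x)=f(x)-\langle v,x\rangle$$
are nondegenerate. Nothing similar holds for $C^1$ functions, since a continuous derivative may take almost all of its values infinitely often. We therefore let "smooth" mean $C^{1,1}$. The natural class is then that of d.c. functions, which are locally differences of convex functions. It has all the required stability properties [**10**].

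Known nonsmooth genericity theorems rely on a Lipschitz parametrization of the subdifferential graph or normal bundle [**5**, **7**], or on a stratification [**4**]. Neither is available here. Alexandrov's theorem on second derivatives does not help, because a null set of points may carry all the gradients.

Two facts about general d.c. functions are closest to our subject. The graph of the generalized gradient has locally finite $n$-dimensional Minkowski content (Fu, Pokorný and Rataj [**8**], following [**6**, **15**]), so the critical points of almost every $f_v$ are isolated. The graph also carries an integral cycle (Pokorný and Rataj [**17**]), which counts these points with integer weights. These results do not describe the critical points, nor do they show that the weights are $\pm1$.

The paper is arranged as follows.

§1. The definitions.

§2. Caps. (We prove covering and density lemmas for the $\varepsilon$-subdifferentials of a convex function.)

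§3. Almost critical values. (Theorem 1 is a quantitative Sard theorem on compact sets. It gives a generic Kurdyka–Łojasiewicz inequality and a logarithmic mean bound for the d.c. algorithm, with no smoothness or tameness assumptions.)

§4. Critical groups.

§5. The Morse theorem.

§6. Blow-up.

§7. Splitting and the proof of the Morse theorem. (These four sections contain the main result, Theorem 2: for almost every $v$, each solution of $\nabla f(x)=v$ has the critical groups of a nondegenerate critical point. The proof imitates the simultaneous diagonalization of two quadratic forms, without second derivatives. We include $f=g-h$, up to a factor, in the pencil $g-s(g+h)$ and blow up at a typical point. The last convex member of the limit pencil turns out to be affine in some direction, which can be split off.)

§8. Limitations. (Differentiability at the critical point cannot be dropped from Theorem 2. The error bounds that accompany smooth nondegeneracy can fail for a set of $v$ of positive measure, even if $g$ and $h$ are $C^1$.)

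We write $|A|$ for Lebesgue measure, $B_R$ for the open ball of radius $R$ about the origin, and $\Delta A=A-A$. The symbols $\partial$, $\partial_a$, $\partial_c$ denote convex, approximate and Clarke subdifferentials. Constants denoted by $c_n$ depend only on $n$. Homology is singular, with integer coefficients.

**1. The definitions.** For a convex function $\varphi$ with conjugate $\varphi^*$, put
$$e_\varphi(x,p)=\varphi(x)+\varphi^*(p)-\langle x,p\rangle\ge0,\qquad \partial_t\varphi(x)=\{p\mid e_\varphi(x,p)\le t\}.$$
We shall often use the fact that
$$e_\varphi(x,p)-e_\varphi(x',p)\ \text{ is affine in } p.\tag{1.1}$$

Let $g,h$ be finite convex functions on $R^n$ and $f=g-h$. Then $\partial_af\subset\partial_cf\subset\partial g-\partial h$ (see [**11**]).

DEFINITION 1. A point $x$ is *critical* for a locally Lipschitz function $u$ if $0\in\partial_cu(x)$. It is *$t$-stationary* for $g-h-\langle v,\cdot\rangle$ if $v\in\partial_tg(x)-\partial_th(x)$, and *stationary* if this holds with $t=0$.

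Stationarity refers to the given decomposition. Critical points are stationary.

DEFINITION 2. Let $u$ be continuous near $z$. For an open neighborhood $W$ of $z$, put $W^-=W\cap\{u<u(z)\}$. The *critical groups* are the inverse limits
$$\Gamma_j(u,z)=\varprojlim_W H_j(W,W^-).$$
We call $z$ a *Morse point of index $k$* if $\Gamma_k\cong Z$ and all other groups vanish. The *type* of $z$ is then $k$. For all other points the type is the symbol $*$.

A nondegenerate critical point of a $C^2$ function is a Morse point with its usual index. Every local minimum is a Morse point of index $0$.

Call $(g,h)$ a *standard pair* if $g-\|\cdot\|^2/4$ and $h-\|\cdot\|^2/4$ are convex and globally Lipschitz. Near a compact set $X$, any pair can be made standard. Replace each function by the supremum of its affine minorants with slopes in a large ball, and add $\|\cdot\|^2/4$ to both. This changes neither $f$ nor $\partial g-\partial h$ near $X$, and $t$-stationary points of $X$ with $t\le1$ remain $t$-stationary.

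For a standard pair, put $w=g+h$ and $e=e_w$. The map $x(y)=\nabla w^*(y)$ is $1$-Lipschitz, $x(y)-y$ is bounded, the sets $\partial w(x)$ are pairwise disjoint, and
$$e(x,y)\ge\|x-x(y)\|^2/2.\tag{1.2}$$
Moreover,
$$e_g(x,p)+e_h(x,q)-e(x,p+q)\ \text{ is nonnegative and independent of } x.\tag{1.3}$$
In particular, $\partial_tg(x)$ and $\partial_th(x)$ lie in translates of $\partial_tw(x)$.

Let $Y$ be the $G_\delta$ set of those $y$ for which $w$, and hence $g$ and $h$, are differentiable at $x(y)$. For $0\le s\le1$ and $y\in Y$, put
$$D_s(x)=\partial g(x)-s\,\partial w(x),\qquad p(y)=\nabla g(x(y)),\qquad r_s(y)=p(y)-sy.$$
The maps $p$ and $r_s$ are continuous on $Y$. Note that $f=2(g-w/2)$.

**2. Caps.** In this section the pair is standard. A *cap of height $t>0$* is a set $C(x,t)=\partial_tw(x)$. It is a convex body containing a ball of radius $\sqrt{2t}$. Since $e(x,\cdot)$ is convex with minimum $0$,
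$$\Delta C(x,\lambda t)\subset\lambda\,\Delta C(x,t)\qquad(\lambda\ge1).\tag{2.1}$$
Recall that a compact convex set $C$ with centroid $b$ satisfies $b-C\subset n(C-b)$. Hence $b+\Delta C/(n+1)\subset C$.

If $X$ is compact, caps of small height that meet $\partial w(X)$ lie in any prescribed neighborhood of $\partial w(X)$. This follows from (1.2) and the continuity of $e$.

LEMMA 1. *Let $C,C'$ be caps of heights $t$ and $t'\le2t$. If $y\in C$ and $y\pm z\in C'$, then $z\in3\Delta C$.*

PROOF. Let $C=C(x,t)$. By (1.1), the quantity $e(x,y+z)+e(x,y-z)-2e(x,y)$ can be computed at the base point of $C'$, so it is at most $4t$. Thus $y\pm z\in C(x,6t)$, and (2.1) applies.

LEMMA 2. *For any $t>0$, a bounded set $A$ can be covered by finitely many caps $C_i$ of height $t$ that meet $A$ and satisfy $\sum|C_i|\le c_n|\bigcup C_i|$.*

PROOF. The centroid of $C(x,t)$ is continuous in $x$ and stays at bounded distance from $x$. By Brouwer's theorem, every $b\in A$ is the centroid of a cap $C_b$ of height $t$.

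Put $\theta=1/(7(n+1)^2)$ and choose a maximal disjoint family among the sets $b+\theta\Delta C_b$. It is finite. Denote the corresponding caps and centroids by $C_i,b_i$. The volume bound follows from disjointness.

For $b\in A$, the set $b+\theta\Delta C_b$ shares a point $y$ with some $b_i+\theta\Delta C_i$. Since $y+\Delta C_b/(2n+2)\subset C_b$, Lemma 1 gives $\Delta C_b\subset6(n+1)\Delta C_i$. Hence $b\in b_i+\theta(6n+7)\Delta C_i\subset C_i$.

Call $y\in K$ a *density point* of $K$ if $|C\setminus K|/|C|\to0$ as the height of a cap $C\ni y$ tends to $0$.

LEMMA 3. *Almost every point of a compact set $K\subset Y$ is a density point.*

PROOF. Fix $0<\alpha<1$ and an open set $O\supset K$. Consider the caps that meet $K$, satisfy $|C\setminus K|>\alpha|C|$, and have height below some threshold. As $K=\partial w(x(K))$, they lie in $O$ if the threshold is small.

Let $C^\circ$ be $C$ contracted about its centroid by the factor $1-\eta$, where $(1-\eta)^n=1-\alpha/2$. Then $|C^\circ\setminus K|\ge\alpha|C|/2$. Going through the dyadic ranges of heights in decreasing order, select a maximal family $C_i$ with disjoint $C_i^\circ$.

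For every cap $C$ under consideration, $C^\circ$ shares a point $y$ with some $C_i^\circ$ of at least half its height. Since $y+\eta\Delta C/(n+1)\subset C$, Lemma 1 gives
$$C\subset C_i+3(n+1)\eta^{-1}\Delta C_i.$$
The union of all these caps therefore has outer measure at most $c(n,\alpha)|O\setminus K|$. Let $O$ shrink to $K$, and then let $\alpha\to0$ along a sequence.

We shall use the following form of Choquet's theorem [**12**, §30]: the measure of a continuous image of a Borel subset of a Polish space is the supremum of the measures of the images of its compact subsets.

PROPOSITION 1. (a) *For every $\sigma$-compact $X$ we have $|D_s(X)|\le c_n|\partial w(X)|$. In particular, $r_s$ maps null subsets of $Y$ to null sets.*

(b) *The gradients of $f$ at points where $f$ is differentiable but $w$ is not form a null set.*

PROOF. (a) We may assume $X$ compact. Cover $\partial w(X)$ by caps $C_i=C(x_i,t)$ as in Lemma 2. Then
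$$\limsup_{t\to0}\sum|C_i|\le c_n|\partial w(X)|.$$
Assign each $x\in X$ to a cap containing the centroid of $\partial w(x)$. By (1.1), $e(x_i,\cdot)$ is affine on $\partial w(x)$. Being nonnegative, it is at most $(n+1)t$ there. By (1.3), also $\partial g(x)\subset\partial_{(n+1)t}g(x_i)$.

Thus the sets $D_s(x)$, for all $x$ assigned to $C_i$, lie in one translate of $(n+1)\Delta C_i$. This proves the inequality. The second assertion follows by Choquet's theorem.

(b) By the same theorem, it suffices to treat a compact $X$ on which $\nabla f$ exists and is continuous and $\operatorname{diam}\partial w(x)\ge l>0$. The gradients at the points assigned to $C_i$ form a set $Z_i$ in a translate of $c_n\Delta C_i$. By (1.2), its diameter is at most some $\delta(t)\to0$.

If $Z_i\ne\varnothing$, then $\Delta C_i$ contains a vector of length $l/(n+1)$. Disjoint translates of $\bar Z_i$ along this vector show that $|\bar Z_i|\le c_n\delta(t)|C_i|/l$. Sum over $i$ and let $t\to0$. Q.E.D.

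REMARK 2.1. Lemma 2 is a version of the cap covering lemma of Ewald, Larman and Rogers [**6**]. Its application to d.c. functions originates in [**15**] and [**8**].

**3. Almost critical values.** In this section $g,h$ are arbitrary finite convex functions on $R^n$, and $X$ is compact.

THEOREM 1. *There are a constant $M=M(g,h,X)$ and nonnegative integer-valued Borel functions $\nu_t$, $0<t\le1$, with*
$$\int\nu_t(v)\,dv\le M,$$
*such that the following holds for every $v$. The points of $X$ that are $t$-stationary for $f_v$, or satisfy $\operatorname{dist}(v,\partial g(x)-\partial h(x))\le\sqrt t$, split into at most $\nu_t(v)$ sets. Each set has diameter at most $8\sqrt t$, and $f_v$ oscillates on it by at most $8t$.*

PROOF. We may assume the pair standard. Then $p+z\in\partial_tg(x)$ whenever $p\in\partial g(x)$ and $\|z\|^2\le t$. So it suffices to treat $t$-stationary points.

Cover $\bigcup_{x\in X}C(x,2)$ by caps $C_i=C(x_i,t)$ as in Lemma 2. They lie in a ball independent of $t$. Put
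$$V_i=\partial_{3t}g(x_i)-\partial_{3t}h(x_i),$$
and let $\nu_t(v)$ count the $V_i$ containing $v$. Each $V_i$ lies in a translate of $3\Delta C_i$, which bounds the integral.

Let $v=p-q$, where $p\in\partial_tg(x)$, $q\in\partial_th(x)$ and $x\in X$. Then $p+q\in C(x,2t)$, so $p+q$ lies in some $C_i$. By (1.3),
$$e_g(x_i,p)+e_h(x_i,q)\le3t.$$
Hence $v\in V_i$. By (1.2), $\|x-x_i\|\le4\sqrt t$. Finally, the identity
$$f_v(\cdot)=h^*(q)-g^*(p)+e_g(\cdot,p)-e_h(\cdot,q)\tag{3.1}$$
gives $|f_v(x)-f_v(x_i)|\le4t$. Q.E.D.

COROLLARY 1.1 (CF. [**8**]). *For almost every $v$, $f_v$ has finitely many stationary points in $X$.*

PROOF. Their number is at most $\liminf_j\nu_{2^{-j}}(v)$, which is integrable by Fatou's lemma.

COROLLARY 1.2. *For almost every $v$ there are a finite set $A\subset R$ and an increasing function $\varphi$ on $R$, of class $C^1$ outside $A$ and locally Hölder with every exponent below $1/2$, such that*
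$$\varphi'(f_v(x))\operatorname{dist}(0,\partial_cf_v(x))\ge1\qquad\text{if }x\in X,\ f_v(x)\notin A.$$
*A fortiori, the inequality holds with $\partial_a$ in place of $\partial_c$.*

PROOF. Since $\sum_{j\ge1}j^{-2}\nu_{4^{-j}}$ is integrable, we may assume $\nu_{4^{-j}}(v)=O(j^2)$. The compact sets
$$A_j=\{f_v(x)\mid x\in X,\ \operatorname{dist}(v,\partial g(x)-\partial h(x))\le2^{-j}\}$$
decrease to a set $A$, which we may assume finite by Corollary 1.1.

Put $\psi_j=\max\{0,1-4^j\operatorname{dist}(\cdot,A_j)\}$. By Theorem 1, its support has measure $O(j^24^{-j})$. Thus the series in
$$\varphi'=1+\sum_{j\ge0}2^{j+1}\psi_j$$
converges in $L^q$ for $1\le q<2$. It is locally finite outside $A$. Its primitive $\varphi$ has all the stated properties.

The d.c. algorithm [**16**] for $f_v$ chooses $q_k\in\partial h(x_k)$ and then $x_{k+1}$ with $q_k+v\in\partial g(x_{k+1})$. The *gain* of this step is $f_v(x_k)-f_v(x_{k+1})$.

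COROLLARY 1.3. *Let $V$ be a bounded Borel set. There are $M'=M'(g,h,X,V)$ and functions $T_\varepsilon$, $0<\varepsilon\le1$, with*
$$\int_VT_\varepsilon(v)\,dv\le M'(1+\log(1/\varepsilon)),$$
*such that, for $v\in V$, every run of the algorithm that stays in $X$ has at most $T_\varepsilon(v)$ steps with gain greater than $\varepsilon$.*

PROOF. By (3.1), the gain equals $e_g(x_k,q_k+v)+e_h(x_{k+1},q_k)\ge0$. If it lies in $(t/2,t]$, then $x_k$ is $t$-stationary. The values of $f_v$ at such iterates differ by more than $t/2$, so there are at most $17\nu_t(v)$ of them. Sum over $t=2^{-j}>\varepsilon$, $j\ge0$. The number of gains greater than $1$ is bounded by the oscillation of $f_v$ on $X$.

REMARK 3.1. Estimates for almost critical values of smooth maps are due to Yomdin [**18**]. The inequality in Corollary 1.2 was proved by Kurdyka [**13**] for definable $C^1$ functions. Its connection with integrability of the reciprocal slope is studied in [**1**], where it is also shown to fail for some convex functions. The elementary bound in Corollary 1.3 would be $O(1/\varepsilon)$. Faster rates have been obtained under Łojasiewicz assumptions [**14**], which need not hold generically (see §8).

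**4. Critical groups.** Call a neighborhood $W_0$ of $z$ *faithful* for $(u,z)$ if the map
$$H_j(N,N^-)\to H_j(W,W^-)$$
is nonzero whenever $\Gamma_j(u,z)\ne0$ and $z\in N\subset W\subset W_0$ are open. The next lemma adapts standard deformation arguments (cf. [**3**, Chapter I]).

LEMMA 4. (a) *A locally Lipschitz function has zero critical groups at a noncritical point.*

(b) *Let convex functions $\varphi_m,\psi_m$ converge uniformly to $\varphi,\psi$ near a closed ball $B$ centered at $z$, and let $z_m\to z$. Suppose that $u=\varphi-\psi$ has no stationary points in $B\setminus\{z\}$, and that $u_m=\varphi_m-\psi_m$ has none in $B\setminus\{z_m\}$. Then $\Gamma_*(u_m,z_m)\cong\Gamma_*(u,z)$ for large $m$, and one neighborhood of $z$ is faithful for all these $(u_m,z_m)$.*

PROOF. Let $u$ have no critical points in a punctured neighborhood of $z$, and put $a=u(z)$. We first find a coercive locally Lipschitz function $U$ on $R^n$, equal to $u$ near $z$, with no critical points except possibly $z$ in some strip $\{|U-a|\le2\eta\}$.

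To do so, glue $u$ by a cutoff function, across a small spherical shell, to a smooth coercive function that equals a mollification of $u$ plus a small constant on the shell. Since $\partial_cu$ is convex-valued and upper semicontinuous, no critical points appear in the shell. Choose the constant, by Sard's theorem, so that $a$ is a regular value of the smooth function.

A partition of unity gives a smooth vector field on $R^n\setminus\{z\}$, of norm at most $\|x-z\|$, along which $U$ does not increase. We can make the rate of decrease locally bounded away from zero on $\{|U-a|\le\eta\}\setminus\{z\}$. The flow extends continuously with $z$ fixed. Put $M=\{U<a+\eta\}$ and $M^-=\{U<a\}$.

Let $W\subset M$ be an open neighborhood of $z$ on which $U=u$. Crossing a shell about $z$ lowers $U$ by a definite amount. Hence orbits from a sufficiently small neighborhood $N$ stay in $W\cup M^-$. Every orbit from $M$ reaches $N\cup M^-$ in bounded time. The flow at a large time, followed by excision, therefore defines a map
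$$s_W:H_*(M,M^-)\to H_*(W\cup M^-,M^-)\cong H_*(W,W^-).$$

Let $i_W$ be the map in the opposite direction induced by inclusion. Then $i_Ws_W$ is the identity, and the maps $s_W$ commute with inclusions. For small $N$, the inclusion $N\subset W$ induces $s_Wi_N$. Consequently
$$\Gamma_*(u,z)\cong H_*(M,M^-)\cong H_*(\{U<a+\eta\},\{U<a-\eta\}).\tag{4.1}$$
The second isomorphism holds because the flow carries compact subsets of $M^-$ below the level $a-\eta$. Since every $i_N$ is onto, $W$ is faithful. If $z$ is not critical, a field that also decreases $U$ at $z$ shows that the last group vanishes. This proves (a).

For (b), take a smooth cutoff $\theta$, equal to $1$ near $z$ and supported in the part of $B$ where $U=u$ and $|u-a|<\eta/2$. Put $U_m=U+\theta(u_m-u)$. Where $\theta\ne0$,
$$\partial_cU_m\subset(1-\theta)\partial_cu+\theta\,\partial_cu_m+(u_m-u)\nabla\theta.$$
Limits of these vectors belong to the convex sets $\partial\varphi(x)-\partial\psi(x)$. So, for large $m$, only $z_m$ can be critical for $U_m$ in the strip. Also $\{U_m<a\pm\eta\}=\{U<a\pm\eta\}$. The preceding argument, applied to $U_m$ with the same levels $a\pm\eta$, proves both assertions.

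LEMMA 5. *In Lemma 4(b), suppose that convergence is locally uniform on $R^n$, and that every ball about $z$ is faithful for $(u_m,z_m)$ when $m$ is large. If $\Gamma_j(u,z)\ne0$, then*
$$H_j(R^n,\{u<u(z)\})\ne0.$$

PROOF. We may assume that $z=0$, $B=\bar B_{2\rho}$ and $u(z)=u_m(z_m)=0$. For large $m$, the elements of $\partial_cu_m$ on the shell $B\setminus B_\rho$ have norm at least some fixed $\gamma>0$. Put $\eta=\gamma\rho/8$.

On $B_{2\rho}\setminus\{z_m\}$ take a smooth descent field for $u_m$, of norm at most $1$, with rate of decrease at least $\gamma/2$ on the shell. Multiply it by $\max\{0,u_m+2\eta\}$. An orbit from $B_\rho\cap\{u_m<0\}$ then travels at most $\rho/2$ in the shell. So the flow deforms each compact subset of $B_\rho\cap\{u_m<0\}$, within $B\cap\{u_m<0\}$, into $B\cap\{u_m<-\eta\}$. For large $m$, this last set lies in the compact set
$$P=B\cap\{u\le-\eta/2\}.$$

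Suppose that $H_j(R^n,\{u<0\})=0$. Enclose $P$ in a compact polyhedron inside $\{u<0\}$. Its homology is finitely generated, so the map $H_j(R^n,P)\to H_j(R^n,P')$ vanishes for some compact $P'$ with $P\subset P'\subset\{u<0\}$.

For a fixed $R>2\rho$ and large $m$, we have $P'\subset B_R\cap\{u_m<0\}$. Since balls are contractible, the map $H_j(B_\rho,B_\rho^-)\to H_j(B_R,B_R^-)$ for $u_m$ is then zero. This contradicts faithfulness.

LEMMA 6. *Let $u(x',x_d)$ be continuous on $R^{d-1}\times R$ and concave in $x_d$. Suppose that $u\to-\infty$ as $|x_d|\to\infty$, locally uniformly in $x'$. Put $\bar u=\max_{x_d}u$. For every $a$ and every open $O\subset R^{d-1}$, there are isomorphisms, natural in $O$,*
$$H_j(O\times R,(O\times R)\cap\{u<a\})\cong H_{j-1}(O,O\cap\{\bar u<a\}).$$
*If $z_d$ is the only maximum point of $u(z',\cdot)$, then $\Gamma_j(u,z)\cong\Gamma_{j-1}(\bar u,z')$.*

PROOF. Let $N_\pm$ consist of those $x\in O\times R$ for which $u(x',x_d\pm t)<a$ for all $t\ge0$. These sets are open, and their union is $(O\times R)\cap\{u<a\}$. Their intersection is $(O\cap\{\bar u<a\})\times R$.

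Each of them has nonempty convex fibers over $O$, hence a continuous section onto which it retracts. Thus $H_*(O\times R,N_\pm)=0$, and the relative Mayer–Vietoris sequence gives the first assertion.

For the second, take $a=u(z)$. The sets $(O\times R)\cap\{u>a-\eta\}$, with $O\ni z'$ and $\eta>0$, form a neighborhood basis at $z$. Apply excision and pass to the limit.

**5. The Morse theorem.**

THEOREM 2. *Let $f$ be a d.c. function on an open subset of $R^n$. For almost every $v$, the critical points of $f_v$ are isolated, and every point $x$ at which $f$ is differentiable with $\nabla f(x)=v$ is a Morse point of $f_v$.*

COROLLARY 2.1. *Let $f$ be d.c. and $C^1$ on $R^n$. Suppose that $f(x)/\|x\|\to\infty$ and $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. Then, for almost every $v$, the numbers $m_k$ of critical points of $f_v$ of index $k$ satisfy*
$$\sum m_kt^k=1+(1+t)Q(t),$$
*where $Q$ is a polynomial with nonnegative integer coefficients. In particular, the equation $\nabla f(x)=v$ has an odd number of solutions.*

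Indeed, (4.1) identifies our groups with the classical critical groups. The Morse relations for a coercive $C^1$ function with finitely many critical points [**3**, §I.4] therefore apply.

The theorem is local, so we assume that $f$ is given by a standard pair. We first show that few of the maps $r_s$ can collapse a set of positive measure.

LEMMA 7. *If $K\subset Y$ is compact and $|r_s(K)|=0$ for $n+1$ distinct values $s_0,\dots,s_n\in(0,1)$, then $|K|=0$.*

PROOF. Let $g_m,w_m$ be mollifications converging to $g,w$. By polynomial interpolation, there are numbers $a_i$, depending only on the $s_i$, such that
$$\det\nabla^2w_m=\sum_ia_i\det\nabla^2(g_m-s_iw_m).\tag{5.1}$$
The measures $\det\nabla^2w_m\,dx$ converge weakly to the Monge–Ampère measure $A\mapsto|\partial w(A)|$ [**9**, §1.2].

Take a smooth cutoff $0\le\zeta\le1$, equal to $1$ on $X=x(K)$, with compact support $X'$. Fix $s=s_i$ and put $F_m=g_m-sw_m$. For almost every $v$, define
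$$d_m(v)=\sum_{\nabla F_m(x)=v}\zeta(x)\operatorname{sign}\det\nabla^2F_m(x).$$
For a smooth vector field $\Psi$, the area formula and the Piola identity give
$$\int d_m\operatorname{div}\Psi\,dv=-\int\langle\nabla\zeta,(\operatorname{adj}\nabla^2F_m)\Psi(\nabla F_m)\rangle\,dx.$$
Since $\pm\nabla^2F_m\le\nabla^2w_m$ and $\nabla^2w_m\ge I$, we have $\|\operatorname{adj}\nabla^2F_m\|\le\det\nabla^2w_m$. Hence the compactly supported functions $d_m$ have uniformly bounded variation. By the Sobolev inequality,
$$\int_O|d_m|\le\text{const}\cdot|O|^{1/n}$$
for every open $O$, uniformly in $m$.

Let $O\supset r_s(K)$. Since $g,h$ are differentiable at the points of $X$, there is an open $X''\supset X$ on which $\nabla F_m\in O$ for large $m$. Therefore
$$\Big|\int\zeta\det\nabla^2F_m\Big|\le\int_O|d_m|+\int_{X'\setminus X''}\det\nabla^2w_m.$$
As $|O|$ is arbitrarily small, the upper limit of the left side is at most $|\partial w(X')\setminus K|$. Now (5.1) gives
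$$|K|\le\sum_i|a_i|\cdot|\partial w(X')\setminus K|.$$
Let $X'$ shrink to $X$. Q.E.D.

Call a compact set $K\subset Y$ *$s$-regular* if there are $L,\rho>0$ with the following properties.

(i) $|K\cap r_s^{-1}(V)|\le L|V|$ for every Borel set $V$.

(ii) For $y\in K$, the point $x(y)$ is the only stationary point of $g-sw-\langle r_s(y),\cdot\rangle$ in $x(y)+B_\rho$.

(iii) This ball is faithful, and the type of $x(y)$ is the same for all $y\in K$.

Consider the image under $r_s$ of the measure $\exp(-\|y\|^2)\,dy$ on $Y$. Let $Z_s$ be a Borel null set carrying its singular part, and put $Y_s=Y\setminus r_s^{-1}(Z_s)$.

PROPOSITION 2. *Almost every $y\in Y$ belongs to $Y_s$ for all but at most $n$ rational $s\in(0,1)$. For each rational $s\in(0,1)$, almost every $y\in Y_s$ is a density point of an $s$-regular set.*

PROOF. The first assertion follows from Lemma 7.

The image of the measure restricted to $Y_s$ is absolutely continuous. Bounding its density and $\|y\|$ gives (i) on countably many Borel sets that almost cover $Y_s$. By absolute continuity and Corollary 1.1, almost every $y\in Y_s$ satisfies (ii) for some $\rho$. For fixed $\rho$, this is a $G_\delta$ condition on $y$. So $Y_s$ is almost covered by countably many compact sets satisfying (i) and (ii).

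On each of them, Lemma 4(b) shows that the type is locally constant and that the radius of a faithful ball is locally bounded below. Split the set by type, decrease $\rho$, and apply Lemma 3.

REMARK 5.1. Determinant identities of the kind (5.1) were used for d.c. functions in [**17**].

**6. Blow-up.** A *renormalization* of $(g,h)$ consists of an invertible affine change of $x$, multiplication of both functions by one positive number, and subtraction of an affine function from each. The variables $y$ and $p-sy$ undergo affine changes with the same linear part. Thus Proposition 1(a), condition (i) and the types are preserved. For a sequence of renormalizations $(g_m,h_m)$, we put $w_m=g_m+h_m$ and write $K_m$ for the image of a set $K\subset Y$.

LEMMA 8. *Let $y_0\in Y$ be a density point of every set in a countable family of compact sets $K\subset Y$. There are renormalizations $(g_m,h_m)$ converging locally uniformly on $R^n$ to finite convex functions with coercive sum, such that for every $R$:*

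(a) *the ball $B_R$ corresponds, in the original coordinates, to sets shrinking to $x(y_0)$;*

(b) *$|\partial w_m(B_R)\setminus K_m|\to0$ for every $K$ in the family.*

PROOF. For now, let $w$ be any closed convex function, with $e=e_w$ and caps defined as before. A *section of height $t$* is a set $S=\{x\mid e(x,b)<t\}$. Call it *$\Lambda$-round* if it is nonempty, relatively compact in $\operatorname{int}\operatorname{dom}w$, and
$$\langle z,y-b\rangle\le\Lambda t\qquad\text{for }z\in\Delta S,\ y\in\partial w(S).$$

By John's theorem, such a section can be *normalized* so that
$$b=0,\qquad t=1,\qquad w(0)=\min w=0,\qquad B_1\subset\Delta S\subset B_n.$$
Then $w$ is $\Lambda$-Lipschitz on $S$, equals $1$ on its boundary, and $B_{1/\Lambda}\subset S\subset B_n$. So every sequence of normalized $\Lambda$-round sections has a subsequence along which both the sets and the functions converge. If $w=g+h$, we also subtract affine functions so that $0\le g,h\le w$.

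*Step 1. Small round sections.* Suppose that $w^*$ is differentiable at $y_0$ and $x_0=\nabla w^*(y_0)\in\operatorname{int}\operatorname{dom}w$. The sets $\{x\mid e(x,y_0)\le t\}$ shrink to $x_0$.

Let $V(t)$ be the supremum of the volumes of caps of height $t$ containing $y_0$. For small $t$, it is finite and at least a constant multiple of $t^n$. Put $T=2n+2$. There are then arbitrarily small $t$ with
$$V(Tt)\le T^{n+1}V(t).$$
For such $t$, choose a cap $C\ni y_0$ of height $t$ with $|C|\ge V(t)/2$. Let $b$ be its centroid, and put $S=\{x\mid e(x,b)<t\}$.

For $y\in C$, the point $\tilde y=b-(y-b)/n$ lies in $C$. By (1.1),
$$e(x,y)+n\,e(x,\tilde y)-(n+1)e(x,b)\le(n+1)t.$$
So, for $x\in S$, the cap $C(x,Tt)$ contains $C$, and in particular $y_0$. Its volume is at most $2T^{n+1}|C|$. By convexity, it lies in $b+c_n\Delta C$.

For $x,x'\in S$ and $y,y'\in C$, we also have
$$\langle x-x',y-y'\rangle\le e(x,y')+e(x',y)\le2Tt.$$
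It follows that $S$ is $\Lambda$-round with $\Lambda=2Tc_n$. These sections shrink to $x_0$. We keep this value of $\Lambda$.

After normalization of $S$, all the caps $C(x,T)$, $x\in S$, lie in $\bar B_\Lambda$. Those based at the points of a $(1/2\Lambda)$-net of $S$ cover $\partial w(S)$. Thus $\partial w(S)$ is covered by a bounded number of caps of bounded volume, each containing the image of $y_0$.

*Step 2. Nested round sections.* There is $\tau=\tau(n)>0$ such that every $4\Lambda$-round section $S$ of height $t$ contains a $4\Lambda$-round section $S'$ of height at least $\tau t$ with
$$S'+\Delta S'\subset S.$$

Otherwise, take normalized counterexamples for $\tau=1/m$ and pass to a limit. Extend the limit function by $+\infty$ outside the closure of the limit section. Step 1 applies at any sufficiently small point of differentiability of its conjugate. It gives a $\Lambda$-round section $S'$, with slope $b$ and height $t'$, such that $S'+\Delta S'$ is relatively compact in the limit section.

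For large $m$, the section of the $m$th function with slope $b$ and height $t'/2$ lies in a fixed compact subset of $S'$. By convergence of subdifferentials, it is $4\Lambda$-round. This is a contradiction.

*Step 3. An entire limit.* Apply Step 1 to the given pair at $y_0$, normalize, and pass to a limit pair on a bounded convex domain. By the last assertion of Step 1 and the density assumption, (a) and (b) hold with compact subsets of this domain in place of $B_R$.

Steps 1 and 2 give $4\Lambda$-round sections $S_0\supset S_1\supset\cdots$ of the limit sum, with heights $t_j\ge\tau t_{j-1}$ and $S_j+\Delta S_j\subset S_{j-1}$. Since $3\Delta S_j\subset\Delta S_{j-1}$,
$$S_j+3^{i-1}\Delta S_j\subset S_{j-i}\qquad(1\le i\le j).$$
Second differences of the sum on $S_{j-i}$ are at most $2t_{j-i}$. After normalization of $S_j$, the sum therefore lies between $0$ and $2\tau^{-i}$ on $B_{3^{i-1}}$. It is at least $1$ outside $B_n$.

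A subsequence of these normalized pairs converges on all of $R^n$ to a pair with coercive sum. Each $S_j$ is normalized by a fixed renormalization, so a diagonal choice preserves (a) and (b). Q.E.D.

REMARK 6.1. Affine normalization of sections comes from Caffarelli's work on the Monge–Ampère equation [**2**]. Here the Monge–Ampère measure is arbitrary, so the sections must be selected.

**7. Splitting and the proof of the Morse theorem.** The next lemma plays the part of the spectral theorem. Its exceptional values of $s$ correspond to eigenvalues.

LEMMA 9. *Let $g,w$ be finite convex functions on $R^d$, with $\Omega=\operatorname{int}\operatorname{dom}w^*\ne\varnothing$. Put $\ell_y=\langle\cdot,y\rangle-w^*(y)$. Let $\Sigma$ be a countable dense subset of an interval $(0,b)$, and let $\kappa:\Sigma\to\{0,1,2,\dots\}\cup\{*\}$. Assume the following.*

(A) *For each $s\in\Sigma$ and almost every $v$, every Morse point of $g-sw-\langle v,\cdot\rangle$ has index $\kappa(s)$.*

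(B) *For almost every $y\in\Omega$ there is an affine function $\ell$ with $0\le g-\ell\le w-\ell_y$ such that, for all $s\in\Sigma$ with $\kappa(s)\ne*$,*
$$H_{\kappa(s)}\big(R^d,\{g-\ell<s(w-\ell_y)\}\big)\ne0.$$

*Then $\kappa(s)=*$ for at most $d$ values of $s$.*

PROOF. We use induction on $d$. For $d=0$, the only point is a minimum, so (A) gives $\kappa\equiv0$. Let $d\ge1$ and
$$\lambda=\sup\{s\ge0\mid g-sw\text{ is convex}\}.$$
If $s\in\Sigma$ and $s<\lambda$, then $g-sw$ is the sum of a convex function and a positive multiple of $w$. Its linear perturbations attain minima for an open set of $v$, so $\kappa(s)=0$. We may therefore assume $\lambda<b$.

Conversely, let $\kappa(s)=0$. Then (B) says that $g-\ell\ge s(w-\ell_y)$ everywhere. Hence
$$0\le(g-sw)-(\ell-s\ell_y)\le w-\ell_y.$$
At any fixed point, the right side can be made arbitrarily small with $y$ in a given dense subset of $\Omega$. Thus $g-sw$ is a supremum of affine functions, and $s\le\lambda$.

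The function $G=g-\lambda w$ is convex. We claim that $\operatorname{dom}G^*$ has empty interior. Otherwise $G-\langle v_0,\cdot\rangle$ is coercive for some $v_0$, so on the boundary of a large ball it exceeds its value at the center. The same is true of $g-sw-\langle v,\cdot\rangle$ for $s$ near $\lambda$ and $v$ near $v_0$. These functions have local minima. Then (A) gives $\kappa(s)=0$ for some $s>\lambda$, a contradiction.

So $\operatorname{dom}G^*$ lies in a hyperplane. After a linear change of coordinates and subtraction of a linear function from $g$, the function $G$ depends only on $x'=(x_1,\dots,x_{d-1})$.

For $c$ in the projection of $\Omega$ onto the last axis, put
$$w_c(x')=\min_{x_d}\big(w(x',x_d)-cx_d\big).$$
The minimized function is coercive in $x_d$, locally uniformly in $x'$. Also $w_c^*(y')=w^*(y',c)$. We show that, for almost every $c$, the pair $(G,w_c)$ satisfies (A) and (B) with
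$$\Sigma'=\{s-\lambda\mid s\in\Sigma,\ s>\lambda\},\qquad\kappa'(s-\lambda)=\kappa(s)-1,$$
where $*-1=*$. Write $\sigma=s-\lambda$.

For (A), put $v=(v',-\sigma c)$ and $u=g-sw-\langle v,\cdot\rangle$. In the notation of Lemma 6,
$$\bar u=G-\sigma w_c-\langle v',\cdot\rangle.$$
A Morse point $z'$ of $\bar u$ is critical by Lemma 4(a). So $v'+\sigma y'\in\partial G(z')$ for some $y'\in\partial w_c(z')$.

At every maximum point $z$ of $u$ over $z'$, we have $(y',c)\in\partial w(z)$, and hence $v\in\partial g(z)-s\partial w(z)$. These maximum points form an interval. By Corollary 1.1, it is a single point unless $v$ belongs to a null set. Lemma 6 then makes $z$ a Morse point of $u$, with index one higher. Fubini's theorem gives (A) for almost every $c$.

For (B), take $y=(y',c)$ and $\ell$ as in the hypothesis, and put $\ell'=\ell-\lambda\ell_y$. We have $G-\ell'\ge0$. For $\lambda=0$ this is assumed. For $\lambda>0$ it follows by letting $s\uparrow\lambda$ in $g-\ell\ge s(w-\ell_y)$. Hence $\ell'$ does not depend on $x_d$, and
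$$0\le G-\ell'\le\min_{x_d}(w-\ell_y).$$
Furthermore,
$$g-\ell-s(w-\ell_y)=G-\ell'-\sigma(w-\ell_y).$$
Lemma 6 with $O=R^{d-1}$, followed by Fubini's theorem, gives (B).

By induction, at most $d-1$ exceptional values exceed $\lambda$. There are none below $\lambda$. Q.E.D.

PROOF OF THEOREM 2. Critical points are isolated for almost every $v$ by Corollary 1.1.

By Proposition 2, almost every $y_0\in Y$ has the following property. The set $\Sigma$ of rational $s\in(0,1)$ with $y_0\in Y_s$ omits at most $n$ such rationals, and for each $s\in\Sigma$ the point $y_0$ is a density point of an $s$-regular set $K^s$. Let $\kappa(s)$ be the type on $K^s$. We shall prove that $\kappa(s)\ne*$ for every $s\in\Sigma$.

Apply Lemma 8 to the sets $K^s$. Denote the limits of $g_m,h_m,w_m$ by $\hat g,\hat h,\hat w$. By Lemma 8(a), conditions (ii) and (iii) give uniqueness and faithfulness in any fixed ball of the new coordinates, for each fixed $s$ and large $m$.

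Let $\mathcal V_s$ be the set of $v$ for which all stationary points of $\hat g-s\hat w-\langle v,\cdot\rangle$ are isolated. Its complement is null. We verify the hypotheses of Lemma 9 for $(\hat g,\hat w)$.

*Condition* (A). Let $s\in\Sigma$, $v\in\mathcal V_s$, and let $z\in B_R$ be a Morse point of $\hat g-s\hat w-\langle v,\cdot\rangle$. By Proposition 1(a) and Lemma 8(b), the sets $D_s(B_R\setminus x(K^s_m))$, formed for the $m$th pair, have measures tending to $0$. Choose $v_m\to v$ outside these sets.

All stationary points of $g_m-sw_m-\langle v_m,\cdot\rangle$ in $B_R$ then come from $K^s_m$. By (ii), there is at most one. Lemma 4 shows that there is exactly one for large $m$, and that its type is that of $z$. This type is $\kappa(s)$.

*Condition* (B). Let $Q$ be a closed ball in $\operatorname{int}\operatorname{dom}\hat w^*$. For some $R$ and all large $m$, we have $Q\subset\partial w_m(B_R)$. Hence $|Q\setminus K_m^s|\to0$ for every $s\in\Sigma$.

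Transport Lebesgue measure on $Q\cap Y_m$ by the map $y\mapsto(x(y),y,p(y))$ of the $m$th pair. Let $\mu$ be a weak limit point of these measures. Its $y$-marginal is Lebesgue measure on $Q$. By (i), its image under $p-sy$ is absolutely continuous for each $s\in\Sigma$. Thus $\mu$-almost every triple $(x,y,p)$ has these properties:

- $p\in\partial\hat g(x)$ and $y-p\in\partial\hat h(x)$;
- $p-sy\in\mathcal V_s$ for all $s\in\Sigma$;
- for each $s\in\Sigma$, it is a limit of triples coming from $K^s_m$, along a subsequence of indices $m$.

Such triples exist for almost every $y\in Q$. Fix one, and let $\ell$ be the affine function with slope $p$ supporting $\hat g$ at $x$. Then $0\le\hat g-\ell\le\hat w-\ell_y$. The function
$$u_s=\hat g-\ell-s(\hat w-\ell_y)$$
vanishes at $x$ and has an isolated stationary point there. By Lemma 4(b), the type of this point is $\kappa(s)$. If $\kappa(s)\ne*$, Lemma 5 gives the nonzero homology required in (B).

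Lemma 9 now shows that $\kappa(s)\ne*$ with finitely many possible exceptions. To remove them, fix $s\in\Sigma$ and take $s_i\to s$ in $\Sigma$ with $\kappa(s_i)\ne*$. Approximate the triple just fixed by triples from $K^{s_i}_{m_i}$. Choose $m_i\to\infty$ so fast that (ii) gives uniqueness in a fixed ball about $x$. By Lemma 4(b), the type of $x$ for $u_s$ equals $\kappa(s_i)$ for large $i$. Thus $\kappa(s)\ne*$.

In particular, for almost every $y\in Y_{1/2}$, the point $x(y)$ is a Morse point of $f_v$ with $v=2r_{1/2}(y)$. The remaining points of $Y_{1/2}$ give a null set of $v$ by Proposition 1(a). The points of $Y\setminus Y_{1/2}$ give values in $2Z_{1/2}$. Gradients of $f$ at points outside $x(Y)$ form a null set by Proposition 1(b). Q.E.D.

**8. Limitations.** The differentiability assumption in Theorem 2 cannot simply be omitted. The function $r\cos3\theta$, in polar coordinates, is d.c., since adding a large multiple of $r$ makes it convex. For all small $v$, the set $\{f_v<0\}$ consists of three sectors. Hence $\Gamma_1(f_v,0)\cong Z^2$.

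The next theorem shows that generic nondegeneracy does not bring the usual error bounds with it.

THEOREM 3. *Let $\omega$ be a nondecreasing function on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$. There are convex $C^1$ functions $g,h$ on $R^2$ and a set $V$ of positive measure with the following property. For every $v\in V$, the function $f_v=g-h-\langle v,\cdot\rangle$ has a critical point $z$ and a sequence $z^j\to z$ such that*
$$\min\{\|z^j-z\|,\ f_v(z^j)-f_v(z)\}>j\,\omega(\|\nabla f_v(z^j)\|).$$

For almost every $v\in V$, the critical point $z$ is isolated. Taking $\omega(t)=1/|\log t|$ near $0$ therefore rules out every Hölder error bound at $z$. It also rules out a concave desingularizing function at $z$, which would imply $f_v(z^j)-f_v(z)\le\text{const}\cdot\|\nabla f_v(z^j)\|$.

PROOF. We construct a Cantor set in $[0,1]$. Each interval of generation $j-1$, of length $l_{j-1}$, contains three intervals of length $l_j$: one at each end and one at the center. Start with $l_0=1$.

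Given $l_{j-1}$, put $\gamma_j=3^{-j}l_{j-1}/16$. Choose $0<\delta_j<1/j$ with $j\omega(\delta_j)<\gamma_j$. Choose finitely many closed intervals in $(0,1)$, of total length at most $4^{-j}$, disjoint from each other and from those chosen at earlier stages. Require their centers to form a $\delta_j$-net of the part of $[0,1]$ left by the earlier stages.

Let $0\le\beta_j\le1$ be a smooth function supported in these intervals and equal to $1$ at their centers. Now choose $0<l_j\le\gamma_j$ with
$$12^jl_j\big(1+\|\beta_j'\|_\infty^2+\|\beta_j''\|_\infty\big)\le1.\tag{8.1}$$
The set $P\subset[0,1]$ outside the intervals chosen for all the $\beta_j$ has measure at least $2/3$.

Let $\mu$ be the natural probability measure on the Cantor set. Let $\alpha$ satisfy $\alpha''=\mu$ and $\alpha'(0)=0$. Define $\psi_j$ to vanish outside the union $E_j$ of the intervals of generation $j$. On the three subintervals of each such interval, let $\psi_j''$ equal $8\mu$, $-16\mu$, $8\mu$, and let it vanish in the gaps. The three pieces of $\mu$ are equally spaced translates, so this defines a $C^1$ function, with
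$$|\psi_j'|\le8\cdot3^{-j-1}\le1,\qquad|\psi_j|\le l_j.$$
Put
$$f(x)=\alpha(x_1)+x_2^2/2+\sum_{j\ge1}\beta_j(x_2)\psi_j(x_1).$$
The series converges in $C^1$.

Since $\sum\beta_j\le1$, (8.1) bounds the distributional Hessian of the series, in the direction $(a_1,a_2)$ and in absolute value, by $\nu a_1^2+2a_2^2$. Here
$$\nu=16\mu+\sum_j2^j\|\beta_j'\|_\infty^2\,1_{E_j}\,dx_1$$
is a finite nonatomic measure in $x_1$. If $H''=\nu$, then $h=H(x_1)+x_2^2$ and $g=f+h$ are convex and $C^1$.

Let $v\in V=[0,1]\times P$. Choose $z_1$ in the Cantor set with $\alpha'(z_1)=v_1$. Then $z=(z_1,v_2)$ is critical for $f_v$.

Let $I$ be the interval of generation $j-1$ containing $z_1$. Its two gaps have length at least $l_{j-1}/4$. On one of them, the constant value of $\alpha'$ differs from $v_1$ by at least $3^{-j}/2$. Take an interval $J\subset I$ of generation $j$ separated from $z_1$ by this gap.

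Write $\alpha'(J)=[a,a+3m]$, where $m=3^{-j-1}$. In the gaps of $J$, the function $\alpha'+\psi_j'$ takes the values $a+9m$ and $a-6m$. Its range on $J$ therefore contains $\alpha'(I)$. So it equals $v_1$ at some $\xi\in J$.

Take $z^j=(\xi,\eta)$, where $\eta$ is one of the centers chosen for $\beta_j$ and $|\eta-v_2|\le\delta_j$. Then $z^j\to z$, $\|\nabla f_v(z^j)\|\le\delta_j$ and $\|z^j-z\|\ge\gamma_j$. Finally,
$$f_v(z^j)-f_v(z)\ge\alpha(\xi)-\alpha(z_1)-v_1(\xi-z_1)-l_j\ge2\gamma_j-l_j\ge\gamma_j.$$
Q.E.D.

Theorem 2 is homological, and it says nothing about the type of a point where $f$ has no gradient. Two questions therefore remain. The first is suggested by the example $r\cos3\theta$, in which small vectors belong to $\partial_cf(0)$ but not to $\partial_af(0)$.

*Problem* 1. *Let $f$ be d.c. For almost every $v$, is each point with $v\in\partial_af(x)$ either a Morse point of $f_v$ or a point with zero critical groups?*

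*Problem* 2. *For almost every $v$, is $f_v$ topologically equivalent to a quadratic form near each solution of $\nabla f(x)=v$?*
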